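# Curved Vector Transports Break Exact Convergence in Decentralized Riemannian Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized gradient descent ascent on the Stiefel manifold $\mathrm{St}(d,r)$ adds gradient trackers from different tangent spaces without transporting them. This has been presented as a way to save computation. We show that restoring the transport makes the method converge to a wrong point. For a real-analytic vector transport, exact convergence holds if and only if the transport is flat. Otherwise there is a bias of order $\beta^m$, where $\beta$ is the scale of the step sizes and $m$ is the order of the transport's defect on small triangles. Diminishing step sizes do not remove it. As a consequence, the unit sphere in $\mathbb R^d$ admits an exact transport only for $d=2,4,8$. For $r\ge2$ exact transports always exist, but none is orthogonally equivariant when $d-r\ge2$. With stochastic gradients the error can be of order one: under the projection transport, the iterates drift to the solution of a problem whose nodes are reweighted by their noise.

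## Introduction

Robust and fair learning with orthonormal weights leads to the problem

$$\min_{x\in\mathcal M}\max_{y\in\mathbb R^\ell}F(x,y)=\frac1n\sum_{i=1}^n f_i(x,y),\qquad \mathcal M=\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}, \tag{1}$$

where $d\ge2$, each $f_i$ is strongly concave in $y$, and only node $i$ knows $f_i$. Wu, Hu and Huang (2023) proposed the algorithm DRGDA and its stochastic version DRSGDA for this problem. Their goal is exact convergence, meaning that a constant step size leaves no error floor. To this end, node $i$ estimates the average of the local Riemannian gradients $g^i_t$ by

$$u^i_{t+1}=\sum_jW_{ij}u^j_t+g^i_{t+1}-g^i_t. \tag{2}$$

The sum is taken in $\mathbb R^{d\times r}$, and $u^i_t$ is projected only when it is used as a search direction. The authors emphasize that no vector transport is needed, and they explain the missing projection in (2) as a computational saving.

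The usual rule of Riemannian optimization is to move vectors into one tangent space before adding them. With a vector transport $\mathcal T$, it gives

$$u^i_{t+1}=\sum_jW_{ij}\mathcal T_{x^i_{t+1},x^j_t}u^j_t+g^i_{t+1}-\mathcal T_{x^i_{t+1},x^i_t}g^i_t. \tag{3}$$

Projecting (2) onto the new tangent space is a special case. We ask:

> **If we are willing to pay for a vector transport, which transports keep DRGDA exact?**

Our answer has three parts, the first two for any network with at least three nodes.

1. Flat transports are exact. For every transport whose defect has finite order $m$ at some point, there is a problem on which the nodes start at the optimal $x$ and converge to a common point at distance $\Theta(\beta^m)$ from it. All trackers tend to zero, so a stopping test based on them reports success.
2. We determine all Stiefel manifolds that admit an exact transport, and all that admit an equivariant one. For $d>2r$, we also show that the space $\mathbb R^{d\times r}$ used in (2) has the smallest dimension of any equivariant common space for the trackers.
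3. For the projection transport with stochastic gradients, we compute the limiting trajectory on a mean estimation problem. Its final error does not shrink with the step size or with the overall noise level.

## Related Works

### Gradient Tracking and Its Conserved Sum

Gradient tracking (Di Lorenzo and Scutari 2016; Nedić, Olshevsky and Shi 2017) rests on the identity $\sum_iu^i_t=\sum_ig^i_t$. It is known that the method does not recover from a perturbation of this identity. Donato Ridgley, Freeman and Lynch (2021) design Euclidean methods that do recover from faults such as bad initialization and packet loss. In our setting there are no faults. The perturbation is created by the motion of the iterates, and the task is to decide when its total cancels.

### Decentralized Optimization on Manifolds

Recursion (2) is due to Chen, Garcia, Hong and Shahrampour (2021). The recent H-RGT method (2026) combines intrinsic updates with trackers kept in a common linear space. On Lie groups, Kraisler, Talebi and Mesbahi (2023) track gradients through the Lie algebra, which is an instance of our flat case. Nguyen and Uribe (2026) obtain exact intrinsic convergence without tracking, by using diminishing steps.

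The closest work is Shah (2017, Section 5), where recursion (3) is proposed. A tracking guarantee is stated there for an algorithm with diminishing steps and a different consensus step. We do not re-examine that algorithm, but Theorem 2 shows that no such guarantee holds with the consensus step of DRGDA.

Holonomy is classical, and we do not claim the observation that it obstructs the Euclidean proof. We know of no earlier proof that (3) converges to a wrong point, and no earlier classification of the transports for which it is exact.

## Notations

For a tuple $z=(z^1,\dots,z^n)$, let $\bar z$ be its average and $z^\perp=(z^i-\bar z)_i$. Norms are Euclidean or Frobenius. The mixing matrices $W,W'$ are symmetric and doubly stochastic, with $\|W-J\|_2,\|W'-J\|_2\le\lambda<1$ for $J=\mathbf 1\mathbf 1^\top/n$. They may be powers of one gossip matrix, so multi-step consensus is included. We fix $\alpha\in(0,1]$ and put $W_\alpha=(1-\alpha)I+\alpha W$.

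Constants $C$ and $O(\cdot)$ may depend on the problem, network, transport, initial point and dual step $\eta$. They never depend on $\beta$ or on time.

## Preliminaries

### Projection, Retraction and Mean

Let $P_x$ be the orthogonal projection onto $\mathrm T_x\mathcal M$, and let $\mathcal P_{\rm St}$ be the nearest-point projection onto $\mathcal M$. The polar retraction is $R_x(p)=\mathcal P_{\rm St}(x+p)$, and the induced mean of a tuple is $\hat x=\mathcal P_{\rm St}(\bar x)$. For $x,x'\in\mathcal M$ and tangent $p$,

$$R_x(p)=x+p+O(\|p\|^2),\qquad P_xx'=x'-x+O(\|x'-x\|^2). \tag{4}$$

### Vector Transport and Its Defect

A *transport* is a smooth family of linear maps $\mathcal T_{x,x'}:\mathrm T_{x'}\mathcal M\to\mathrm T_x\mathcal M$, defined when $\mathrm{dist}(x,x')<\varrho$, with $\mathcal T_{x,x}=\mathrm{id}$.

- It is *flat* if $\mathcal T_{o,x}\mathcal T_{x,x'}=\mathcal T_{o,x'}$ for all triples of sufficiently small diameter.
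- It is *equivariant* if $\mathcal T_{Ux,Ux'}(Up)=U\mathcal T_{x,x'}p$ for all $U\in O(d)$.

The projection transport $\mathcal T_{x,x'}=P_x$, parallel transport, and the differentiated polar, QR and Cayley retractions are all equivariant.

Fix $o\in\mathcal M$ and put $E=\mathrm T_o\mathcal M$. In *coordinates at $o$*, a nearby point $x$ is represented by $P_o(x-o)\in E$, and a tangent vector at $x$ by its image under $\mathcal T_{o,x}$. The transport then becomes $I+H(x,x')$, where

$$H(0,x')=0,\qquad H(x,x)=0.$$

We call $H$ the *defect*. The *order* of $\mathcal T$ at $o$ is the order of vanishing $m\in\{2,3,\dots,\infty\}$ of $H$ at $(0,0)$. When $m$ is finite, $H_m$ denotes the leading Taylor term.

## Transported Gradient Descent Ascent Methods

Algorithm 1 is DRGDA with (2) replaced by (3). Since DRGDA does not project $y$, we leave $y$ unconstrained.

**Algorithm 1: $\mathcal T$-DRGDA.** All nodes start from the same point $(x_0,y_0)$. Write $g^i_t=\mathrm{grad}_xf_i(x^i_t,y^i_t)$, and set $u^i_0=g^i_0$ and $v^i_0=\nabla_yf_i(x_0,y_0)$. For $t=0,1,\dots$:

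1. $x^i_{t+1}=R_{x^i_t}\big(\alpha P_{x^i_t}\sum_jW_{ij}x^j_t-\beta_tu^i_t\big)$.
2. $y^i_{t+1}=\sum_jW_{ij}(y^j_t+\eta v^j_t)$.
3. Compute $u^i_{t+1}$ by (3).
4. $v^i_{t+1}=\sum_jW'_{ij}v^j_t+\nabla_yf_i(x^i_{t+1},y^i_{t+1})-\nabla_yf_i(x^i_t,y^i_t)$.

The stochastic method $\mathcal T$-DRSGDA replaces each gradient by a sampled one, which is stored and reused in the next difference.

We write $\beta_t=\beta b_t$ for a fixed *schedule* $b_t\in(0,1]$ with $\sum_tb_t=\infty$. Constant steps correspond to $b_t=1$.

## Convergence Analysis

All proofs are in the appendix.

### Assumptions and Convergence Metric

**Assumption 1.** Each $f_i$ is smooth. The maps $\mathrm{grad}_xf_i$ and $\nabla_yf_i$ are $L$-Lipschitz on $\mathcal M\times\mathbb R^\ell$, and $\|\mathrm{grad}_xf_i\|\le D$.

**Assumption 2.** Each $f_i(x,\cdot)$ is $\mu$-strongly concave.

Let $y^*(x)$ maximize $F(x,\cdot)$, and let $\Phi(x)=F(x,y^*(x))$. We measure progress by

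$$\mathfrak M_t=\|\mathrm{grad}\,\Phi(\hat x_t)\|+\|x_t^\perp\|+\|\bar y_t-y^*(\hat x_t)\|.$$

Fix $W,W'$ and $\alpha$. We call $\mathcal T$ *exact* if the following holds for every problem satisfying Assumptions 1 and 2 and every initial point: for each sufficiently small $\eta$, all sufficiently small constant steps $\beta$ give $\mathfrak M_t\to0$.

### Analysis of $\mathcal T$-DRGDA

The positive direction adapts the standard analysis of gradient tracking.

**Theorem 1.** *Every flat transport is exact, and it gives $\frac1T\sum_{t<T}\mathfrak M_t^2\le C/(\beta T)$.*

For the converse we use the test problems

$$f_i(x,y)=\tfrac12\|x-o\|^2+\langle a^i+B^iy,\,x-o\rangle-\tfrac12y^\top\Lambda y. \tag{5}$$

Here $a^i\in E$ and the linear maps $B^i:\mathbb R^\ell\to E$ satisfy $\sum_ia^i=0$ and $\sum_iB^i=0$. The matrix $\Lambda$ is diagonal with entries in $(0,1]$. Thus $\Phi(x)=\frac12\|x-o\|^2$.

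We start at $(o,\mathbf 1)$. If $x$ were frozen at $o$, the local gradients would be

$$\gamma^{\eta,i}_t=a^i+B^i(I-\eta\Lambda)^t\mathbf 1 .$$

For any input sequence $\gamma$, define its *linear response* by

$$\nu_0=\gamma_0,\quad \xi_0=0,\qquad \nu_{t+1}=W\nu_t+\gamma_{t+1}-\gamma_t,\qquad \xi_{t+1}=W_\alpha\xi_t-b_t\nu_t. \tag{6}$$

Let $E_0^n$ be the space of tuples in $E^n$ with zero average. Let $\mathcal S=E_0^n\oplus\ell^1(E_0^n)$ be the Banach space of inputs that are a constant plus a summable sequence. Both $W$ and $W_\alpha$ are strict contractions on $E^n_0$, so $\gamma\mapsto(\nu,\xi)$ is bounded from $\mathcal S$ to $\ell^1$. Therefore

$$\mathcal C(\gamma)=\frac1n\sum_{t\ge0}\sum_i\Big[\sum_jW_{ij}H_m(\xi^i_{t+1},\xi^j_t)\nu^j_t-H_m(\xi^i_{t+1},\xi^i_t)\gamma^i_t\Big] \tag{7}$$

is a continuous polynomial map $\mathcal S\to E$.

**Lemma 1.** *Let $\mathcal T$ have finite order $m$ at $o$, and let $\eta\le\eta_0:=(1-\lambda)^2/4$. Run Algorithm 1 on (5) from $(o,\mathbf 1)$. For all sufficiently small $\beta$, we have $\|y^i_t\|\le\sqrt\ell+1$ and $u_t\to0$, and all $x^i_t$ converge to*

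$$x_\infty=o-\beta^m\mathcal C(\gamma^\eta)+O(\beta^{m+1}).$$

**Lemma 2.** *If $n\ge3$ and $m<\infty$, the data in (5) can be chosen so that $c(\eta)=\mathcal C(\gamma^\eta)$ has only isolated zeros in $(0,2)$.*

Lemma 2 uses the minimax structure. The transient of the dual variable can steer the nodes around any prescribed small triangle, which rules out cancellation in (7).

**Theorem 2.** *Let $n\ge3$, and let $\mathcal T$ have finite order $m$ at $o$. For every $W,W',\alpha$ and every schedule, there is a problem satisfying Assumptions 1 and 2, with $\Phi(x)=\frac12\|x-o\|^2$, that has the following property. For every $\eta\in(0,\eta_0]$ outside a discrete set and all sufficiently small $\beta$, the iterates $x_t^i$ started from $(o,\mathbf 1)$ converge to a common point $x_\infty$, all trackers $u^i_t$ tend to zero, and*

$$\|\mathrm{grad}\,\Phi(x_\infty)\|=\|c(\eta)\|\,\beta^m+O(\beta^{m+1}),\qquad c(\eta)\ne0 .$$

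*In particular, $\mathcal T$ is not exact.*

**Remark 1.** The theorem includes $\beta_t=\beta/\sqrt{t+1}$ and $\beta_t=\beta/(t+1)$. The tracker keeps the error made in the early steps, and smaller later steps do not remove it.

### Existence of Exact Transports

**Theorem 3.** *Let $n\ge3$.*

*(a) A real-analytic transport is exact if and only if it is flat.*

*(b) $\mathrm{St}(d,r)$ admits an exact transport if and only if $r\ge2$ or $d\in\{2,4,8\}$.*

*(c) $\mathrm{St}(d,r)$ admits an equivariant exact transport if and only if $d-r\le1$.*

*(d) Let $d>2r$ and let $V$ be a real representation of $O(d)$. If there are injective linear maps $\iota_x:\mathrm T_x\mathcal M\to V$ with $\iota_{Ux}(Up)=U\cdot\iota_x(p)$, then $\dim V\ge dr$.*

**Remark 2.** When $d-r\ge2$, the proof of (c) shows that every equivariant transport has order two at some point. All the standard transports listed above therefore have bias $\Theta(\beta^2)$ on some problem. DRGDA avoids the obstruction by storing $r(r+1)/2$ more numbers than the dimension of $\mathcal M$. By (d), for tall matrices no equivariant common space needs fewer.

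### Analysis of $\mathcal T$-DRSGDA

With noise, the nodes never stop moving and the defect keeps accumulating. Let $d>r$, let $o$ consist of the first $r$ columns of $I_d$, and let $Z$ be the matrix unit in position $(r+1,r)$. For real numbers $a_i$ with $\sum_ia_i=0$, consider the sampled losses

$$f_i(x,y;\omega)=\tfrac12\|x-o\|^2+(a_i+\omega)\langle Z,x\rangle-\tfrac12y^2. \tag{8}$$

This problem asks for the induced mean of the noisy data $o-(a_i+\omega)Z$, and its solution is $o$. The samples $\omega^i_t$ are independent, bounded and symmetric. Their laws depend only on $i$, and their variances $\sigma_i^2$ are not all zero.

Let $\xi$ be the response (6) to the scalar input $\gamma^i_t=a_i+\omega^i_t$, with $b_t=1$. Define

$$\pi_i=\lim_{t\to\infty}\mathbb E(\xi^i_{t+1}-\xi^i_t)^2\ge\sigma_i^2,\qquad a_\pi=\frac{\sum_i\pi_ia_i}{\sum_i\pi_i}.$$

**Theorem 4.** *Run $\mathcal T$-DRSGDA on (8) from $(o,0)$, with the projection transport and constant step $\beta$. For every $\tau>0$, as $\beta\to0$,*

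$$\max_i\max_{t\le\tau/\beta^2}\Big\|x^i_t-R_o\Big(-a_\pi\big(1-e^{-\bar\pi\beta^2t/2}\big)Z\Big)\Big\|\to0\quad\text{in probability.}$$

*The endpoint $R_o(-a_\pi Z)$ of this curve solves the minimax problem for $\sum_i\pi_i\mathbb Ef_i$. In contrast, DRSGDA with the tracker (2) satisfies $\max_i\max_{t\le\tau/\beta^2}\|x^i_t-o\|\to0$ in probability.*

**Remark 3.** If $a_\pi\ne0$, the usual step size $\beta=T^{-1/2}$ leaves an error of order one after $T$ iterations. Scaling all variances by a common factor, for example by minibatching, changes the speed of the drift but not its endpoint.

For $W=J$ and $\alpha=1$, recursion (6) gives $\xi_{t+1}-\xi_t=-\omega_t+2\omega^\perp_{t-1}-\omega^\perp_{t-2}$ for $t\ge2$. Hence

$$\pi_i=\Big(6-\frac{10}n\Big)\sigma_i^2+\frac5{n^2}\sum_j\sigma_j^2 .$$

Even on the complete graph, noisier nodes receive more weight.

## Examples

For the two most common transports, the deterministic bias already appears without any coupling to $y$. Take the sphere, $B^i=0$, $\alpha=1$ and constant steps.

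**Projection on the complete graph.** A direct expansion gives $H_2(x,x')=x(x'-x)^\top$. For $W=J$ we have $\xi_1=-a$, and all other $\xi_t$ vanish. Lemma 1 gives

$$x_\infty=o-\frac{\beta^2}n\sum_i\|a^i\|^2a^i+O(\beta^3).$$

**Parallel transport on a path.** Here $H_2(x,x')=\frac12(xx'^\top-x'x^\top)$, which is half the curvature tensor. Take orthonormal $p,q\in E$ and

$$W=\frac13\begin{pmatrix}2&1&0\\1&1&1\\0&1&2\end{pmatrix},\qquad a=(p+q,\,-2q,\,-p+q).$$

Then $\xi_1=-a$, $\nu_1=\frac23(p,0,-p)$ and $\xi_2=-2\nu_1$. All later $\xi^i_t$ are multiples of $p$, so only $t=1$ contributes to (7). The result is $x_\infty=o-\frac{20}{81}\beta^2q+O(\beta^3)$.

## Conclusion

Leaving the tracker of DRGDA outside the tangent space is essential to its exactness. When $d-r\ge2$, no equivariant transport can replace this choice, and on most spheres no transport at all can.

These results concern recursion (3) and do not exclude exact intrinsic methods of other designs. We also leave undecided the smooth, non-flat transports that have infinite order at every point. Theorem 3 does not depend on that case.

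## Appendix: Proofs

Throughout, $s_t=\|x_t^\perp\|+\beta_t\|u_t\|$. We often use the following *summation rule*. If nonnegative sequences satisfy $z_{t+1}\le\rho z_t+z'_t$ with $0\le\rho<1$, then

$$(1-\rho)\,|(z_t)_{t\le T+1}|\le z_0+|(z'_t)_{t\le T}|$$

in each of the norms $\ell^1$, $\ell^2$ and $\ell^\infty$.

### A. Proof of Theorem 1

**Tracker estimates.** We work in $\mathbb R^{d\times r}$. While $s_t$ is below a fixed threshold, (4) and the smoothness of $\mathcal T$ give

$$x_{t+1}=W_\alpha x_t-\beta u_t+O(s_t^2),\qquad u_{t+1}=Wu_t+g_{t+1}-g_t+O\big(s_t(1+\|u_t\|)\big). \tag{9}$$

Put $z_t=\sum_i\mathcal T_{x^1_t,x^i_t}(u^i_t-g^i_t)$. Flatness and (3) give $z_{t+1}=\mathcal T_{x^1_{t+1},x^1_t}z_t$. Since $z_0=0$, every $z_t$ vanishes, and so

$$\bar u_t=\bar g_t+O\big(\|x^\perp_t\|(1+\|u_t\|)\big). \tag{10}$$

Suppose that $\|u_k\|\le M$ for $k\le t$ and that $\beta M$ is small. The first equation in (9) gives $\|x_k^\perp\|\le C\beta M$ for $k\le t+1$. The second, with (10) and $\|g^i_k\|\le D$, gives $\|u_{t+1}\|\le C_0+C\beta M(1+M)$, where $C_0$ is independent of $M$. Taking $M=C_0+\|u_0\|+1$ and $\beta$ small, induction gives $u_t=O(1)$ and $s_t=O(\beta)$ for all $t$.

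Let $|\cdot|_2$ be the $\ell^2$ norm over $t\le T$. By (9) and the summation rule,

$$|s|_2\le C\beta|u|_2. \tag{11}$$

**Dual variables.** Put $\varphi_t=\|\bar y_t-y^*(\hat x_t)\|$. The map $y^*$ is $L/\mu$-Lipschitz, and step 4 gives $\bar v_t=\nabla_yF(\hat x_t,\bar y_t)+O(s_t+\|y_t^\perp\|)$. For $\eta\le\min\{1,1/L\}$ we obtain, with $C$ independent of $\eta$,

$$\begin{aligned}
\varphi_{t+1}&\le(1-\eta\mu)\varphi_t+C(\eta\|y^\perp_t\|+s_t),\\
\|y^\perp_{t+1}\|&\le\lambda\|y^\perp_t\|+\eta\|v^\perp_t\|,\\
\|v^\perp_{t+1}\|&\le\lambda\|v^\perp_t\|+C(s_t+\|y_{t+1}-y_t\|),\\
\|y_{t+1}-y_t\|&\le C(\|y^\perp_t\|+\eta\|v^\perp_t\|+\eta\varphi_t+s_t).
\end{aligned}$$

Thus $\Sigma=|y^\perp|_2+\eta|v^\perp|_2+\eta|\varphi|_2$ satisfies $\Sigma\le C(1+|s|_2)+C\eta\Sigma$. Fix $\eta$ small enough to absorb the last term.

Put $G_t=\mathrm{grad}\,\Phi(\hat x_t)=\mathrm{grad}_xF(\hat x_t,y^*(\hat x_t))$. Then (9) and (10) yield

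$$|\varphi|_2+|u^\perp|_2+|\bar u-G|_2\le C(1+|s|_2).$$

For small $\beta$, (11) now gives $|s|_2\le C\beta(1+|G|_2)$.

**Descent.** The function $\Phi\circ\mathcal P_{\rm St}$ is smooth near $\mathcal M$, and its gradient at $\bar x_t$ is $G_t+O(s_t)$. By (9),

$$\Phi(\hat x_{t+1})\le\Phi(\hat x_t)-\beta\langle G_t,\bar u_t\rangle+Cs_t^2 .$$

Summing, and using that $\Phi$ is bounded, gives

$$\beta|G|_2^2\le C+C\beta|G|_2(1+\beta|G|_2)+C\beta^2(1+|G|_2)^2 .$$

Hence $|G|_2^2\le C/\beta$, and then $|s|_2+|\varphi|_2\le C$. So $\sum_{t\ge0}\mathfrak M_t^2\le C/\beta$, which also implies $\mathfrak M_t\to0$. ∎

### B. Proof of Lemma 1

We use coordinates at $o$, so $x_0=0$. The gradients are

$$g^i_t=G(x^i_t)+Q(x^i_t)(a^i+B^iy^i_t),\qquad \nabla_yf_i(x_t^i,y_t^i)=B^{i\top}x^i_t-\Lambda y^i_t,$$

where $G,Q$ are smooth, $G(0)=0$ and $DG(0)=Q(0)=I$.

Step 1 is a smooth function of $(x_t,\beta_tu_t)$ with linearization $W_\alpha x_t-\beta_tu_t$ at the origin. It agrees with this linearization on the subspace where $s_t=0$. Therefore

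$$x_{t+1}=W_\alpha x_t-\beta_tu_t+O\big((\|x_t\|+s_t)s_t\big). \tag{12}$$

In particular $\|x^i_{t+1}-x^j_t\|\le Cs_t$. Recursion (3) is exactly

$$u_{t+1}=Wu_t+g_{t+1}-g_t+h_t,\qquad h^i_t=\sum_jW_{ij}H(x^i_{t+1},x^j_t)u^j_t-H(x^i_{t+1},x^i_t)g^i_t. \tag{13}$$

The tracking error is therefore $e_t:=\bar u_t-\bar g_t=\sum_{k<t}\bar h_k$.

Write $\gamma=\gamma^\eta$ and let $(\nu,\xi)$ be its response. We prove by induction on $T$ that

$$S:=\sum_{t\le T}s_t\le\sqrt\beta,\qquad \|u_t-\nu_t\|\le1\quad(t\le T). \tag{14}$$

This holds for $T=0$. Assume it for $T$. Then $\|x_t\|\le CS$ for $t\le T+1$, so the iterates remain in the chart.

**Dual variables.** Put $\tilde y^i_t=y^i_t-(I-\eta\Lambda)^t\mathbf 1$. Since $\sum_iB^i=0$, we have $\bar y_{t+1}=(I-\eta\Lambda)\bar y_t+O(s_t)$. Also $y_0^\perp=v_0^\perp=0$, and

$$\|y^\perp_{t+1}\|\le\lambda\|y^\perp_t\|+\eta\|v^\perp_t\|,\qquad \|v^\perp_{t+1}\|\le\lambda\|v^\perp_t\|+\|y^\perp_{t+1}\|+\|y^\perp_t\|+Cs_t .$$

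Because $2\eta\le(1-\lambda)^2/2$, the summation rule gives

$$\sum_{t\le T+1}\|\tilde y_t\|\le CS. \tag{15}$$

**Disagreement.** Set $\delta_t=g_t-\gamma_t$. Then $\delta_0=0$ and

$$\delta^i_t=G(x^i_t)+(Q(x^i_t)-I)\gamma^i_t+Q(x^i_t)B^i\tilde y^i_t .$$

The sequence $\gamma$ has bounded variation, so $\sum_{t\le T}\|\delta_{t+1}-\delta_t\|\le CS$. The function $H$ vanishes on the diagonal and $DH(0,0)=0$, so $\|h_t\|\le CSs_t$. Subtracting (6) from (13), and then $\beta$ times (6) from (12), gives

$$\sum_{t\le T+1}\|u^\perp_t-\nu_t\|\le CS,\qquad \sum_{t\le T+1}\|x^\perp_t-\beta\xi_t\|\le C(\beta+S)S. \tag{16}$$

**Average.** Put $w_t=G(\bar x_t)+e_t$, so $w_0=0$. Since $\bar\gamma_t=0$,

$$\bar u_t=w_t+O(\|x^\perp_t\|+\|\tilde y_t\|). \tag{17}$$

By (12) and the bound on $h_t$, we have $w_{t+1}-w_t=-\beta_t\bar u_t+O(Ss_t)$. Hence

$$\|w_{t+1}\|\le(1-\beta_t)\|w_t\|+C(\beta+S)s_t+C\beta\|\tilde y_t\| .$$

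Summing over $t\le T$ gives

$$\|w_{T+1}\|+\sum_{t\le T}\beta_t\|w_t\|\le C(\beta+S)S. \tag{18}$$

Combining (15)–(18),

$$S\le\beta\sum_t(\|\xi_t\|+\|\nu_t\|)+C(\beta+S)S .$$

Thus $S\le C\beta$ for small $\beta$. The same estimates give $\|u_{T+1}-\nu_{T+1}\|\le C\beta$ and $s_{T+1}\le C\beta$. This proves (14) for $T+1$.

**The limit.** We now know that $\sum_ts_t\le C\beta$. So all $x^i_t$ converge to one point $x_\infty$, and $e_t$ and $w_t$ converge. Since $\sum_t\beta_t=\infty$, (18) forces $w_t\to0$. Consequently $u_t\to0$ by (16) and (17), and

$$G(x_\infty)=-\sum_{t\ge0}\bar h_t. \tag{19}$$

The bound on $y_t$ follows from (15).

It remains to expand (19). By (12), (17) and (18), we have $\sum_t\|\bar x_{t+1}-\bar x_t\|=O(\beta^2)$. With (16), this gives

$$\sum_t\big\|x^i_{t+1}-x^j_t-\beta(\xi^i_{t+1}-\xi^j_t)\big\|=O(\beta^2).$$

Moreover, uniformly in $t$,

$$x_t=\beta\xi_t+O(\beta^2),\qquad u_t=\nu_t+O(\beta),\qquad g_t=\gamma_t+O(\beta).$$

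Write $H(x,x')=A(x,x')[x-x']$, where $A(x,x')=\int_0^1\partial_1H(x'+\tau(x-x'),x')\,d\tau$. Then $A=A_{m-1}+O(\|(x,x')\|^m)$, where $A_{m-1}$ is homogeneous of degree $m-1$ and $H_m=A_{m-1}[x-x']$. In particular,

$$A(x^i_{t+1},x^j_t)=\beta^{m-1}A_{m-1}(\xi^i_{t+1},\xi^j_t)+O(\beta^m)$$

uniformly in $t$. Substituting into (13) and using $\xi\in\ell^1$ yields

$$\sum_t\bar h_t=\beta^m\mathcal C(\gamma)+O(\beta^{m+1}).$$

The lemma follows from (19) and $DG(0)=I$. ∎

### C. Proofs of Lemma 2 and Theorem 2

**The map $\mathcal C$ is not identically zero.** Every finitely supported sequence $\xi$ in $E_0^n$ with $\xi_0=0$ is the response to an input in $\mathcal S$, given by

$$\nu_t=\frac{W_\alpha\xi_t-\xi_{t+1}}{b_t},\qquad \gamma_t=\nu_t+(I-W)\sum_{k<t}\nu_k .$$

Since $\sum_tb_t=\infty$, some $k\ge1$ satisfies $b_k/b_{k-1}>\|W_\alpha-J\|_2$. Fix $p_1,p_2,p_3\in E$. We construct two inputs.

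The first input $\gamma'$ has response $\xi_k=z$, with all other $\xi_t$ equal to zero. For $t\ge k+1$ it has $\xi_t=\nu_t=0$ and

$$\gamma'_t=(I-W)\big(W_\alpha/b_k-I/b_{k-1}\big)z .$$

Both factors are invertible on $E^n_0$. Choose $z$ so that this constant equals $(p_3,0,-p_3,0,\dots,0)$.

The second input $\gamma''$ has response

$$\xi_{k+2}=(p_1,-p_1,0,\dots,0),\qquad \xi_{k+3}=(p_2,-p_2,0,\dots,0),$$

with all other $\xi_t$ equal to zero. Thus node 1 travels around a triangle while node 3 stays still.

Consider (7) for $\gamma'+\gamma''$. The terms with $t\le k$ involve only $\gamma'$. In the terms with $t\ge k+1$, the input $\gamma'$ enters only through the factor $\gamma^i_t$. Using $H_m(0,\cdot)=0$, we obtain

$$\mathcal C(\gamma'+\gamma'')-\mathcal C(\gamma')-\mathcal C(\gamma'')=-\frac1n\big[H_m(p_1,0)+H_m(p_2,p_1)\big]p_3 .$$

Suppose that $\mathcal C\equiv0$. Taking $p_2=0$ gives $H_m(p_1,0)=0$. Then $H_m(p_2,p_1)=0$ for all $p_1,p_2$, contradicting the definition of $m$.

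**Realization by a minimax problem.** The sequences $((1-\theta)^t)_{t\ge0}$ with $\theta\in(0,1)$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence annihilating all of them has a generating function that vanishes on $(0,1)$, so it is zero. By continuity, $\mathcal C$ is nonzero at some input of the form

$$a+\sum_{l=1}^{\ell}B_l(1-\theta_l)^t,\qquad a,B_l\in E^n_0 .$$

Put $\Lambda=\mathrm{diag}(\theta_l)$ and $B^iy=\sum_ly_lB^i_l$. The map $\eta\mapsto\gamma^\eta\in\mathcal S$ is analytic on $(0,2)$, and $c(1)\neq0$. So the zeros of $c$ are isolated. This proves Lemma 2. ∎

**Proof of Theorem 2.** Take the problem from Lemma 2. Only the global bound on $\mathrm{grad}_xf_i$ is missing from the assumptions.

Let $\psi:\mathbb R^\ell\to\mathbb R^\ell$ be smooth, compactly supported, and equal to the identity on the unit ball. In (5), replace $B^iy$ by $B^iK\psi(y/K)$. This leaves $F$ unchanged, gives Assumption 1, and changes $\nabla^2_{yy}f_i$ by $O(1/K)$. For large $K$, Assumption 2 still holds. If also $K>\sqrt\ell+1$, the iterates of Lemma 1 are unchanged.

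Finally, $\mathrm{grad}\,\Phi(x)=x-o+O(\|x-o\|^2)$, so Lemma 1 gives the stated expansion. ∎

### D. Proof of Theorem 3

By Theorem 2, an exact transport has infinite order at every point.

**(a)** Suppose $\mathcal T$ is exact and analytic. For each $o$, the expression $\mathcal T_{o,x}\mathcal T_{x,x'}-\mathcal T_{o,x'}$ is analytic on the connected set $B(o,\varrho/2)^2$, and its Taylor series at $(o,o)$ is zero. It therefore vanishes on this set, so $\mathcal T$ is flat. The converse is Theorem 1.

**(b)** We use three published facts.

- $\mathrm{St}(d,r)$ is connected and simply connected when $d-r\ge2$ (see James 1976).
- For $d\ge2$, the sphere $S^{d-1}$ is parallelizable exactly when $d\in\{2,4,8\}$ (Bott and Milnor 1958; Kervaire 1958).
- $\mathrm{St}(d,r)$ is parallelizable when $r\ge2$ (Sutherland 1964).

A smooth global frame $\mathcal F_x:\mathbb R^{\dim\mathcal M}\to\mathrm T_x\mathcal M$ gives the flat transport $\mathcal F_x\mathcal F_{x'}^{-1}$. With Theorem 1, this proves existence in the stated cases.

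Conversely, any transport defines a connection by

$$\nabla_{\dot x(0)}X=\frac{d}{d\tau}\Big|_{\tau=0}\mathcal T_{x(0),x(\tau)}X(x(\tau)).$$

In coordinates at $o$, its connection form is $\Gamma_x=\partial_2H(x,x)$. If the order at $o$ exceeds two, then $\Gamma_x=O(\|x\|^2)$, so the curvature $d\Gamma+\Gamma\wedge\Gamma$ vanishes at $o$. An exact transport therefore has zero curvature everywhere.

When $\mathcal M$ is simply connected, every tangent vector then extends to a unique global parallel field. Hence $\mathcal M$ is parallelizable. For $r=1$ and $d\ge3$, this forces $d\in\{4,8\}$.

**(c)** If $r=d$, the transport $p\mapsto xx'^\top p$ is flat and equivariant. If $r=d-1$, complete $x$ to the unique matrix $\tilde x\in SO(d)$ and use $p\mapsto\tilde x\tilde x'^\top p$. Under $U\in O(d)$, both added columns acquire the sign $\det U$. These signs cancel, so this flat transport is also equivariant.

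Now let $d-r\ge2$, and suppose that an equivariant transport has order greater than two everywhere. As in (b), its parallel fields form a space $V$ of dimension $\dim\mathcal M<dr$. By equivariance, $O(d)$ acts on $V$ by $(U\cdot X)(x)=UX(U^{-1}x)$.

Let $U_k$ be the reflection of the $k$-th coordinate, and let $V_k\subset V$ be its $(-1)$-eigenspace. Let $o$ consist of the first $r$ columns of $I_d$. Evaluation at $o$ identifies $V$ with $\mathrm T_o\mathcal M$, whose elements have a skew top block and $d-r$ arbitrary lower rows. For $k>r$, the reflection $U_k$ fixes $o$ and negates row $k$. Therefore

$$\dim V_d=r,\qquad V_{d-1}\cap V_d=\{0\}.$$

Conjugation by permutation matrices shows that every $V_k$ has dimension $r$, and that any two of them intersect trivially. The $U_k$ are commuting involutions, so they have a common eigenbasis. Each basis vector lies in at most one $V_k$. Hence $\dim V\ge dr$, a contradiction.

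**(d)** We may assume that $V$ is finite-dimensional. For $I\subset\{1,\dots,d\}$, let $V_I$ be the joint eigenspace on which $U_k=-1$ exactly for $k\in I$. By permutation symmetry, its dimension is a number $m_{|I|}$ that depends only on $|I|$.

The tangent matrices at $o$ supported in row $d$ form an $r$-dimensional space. The map $\iota_o$ sends this space into $\bigoplus_{I\subset\{1,\dots,r\}}V_{I\cup\{d\}}$. Thus $\sum_{k=0}^r\binom rk m_{k+1}\ge r$. Since $d-1\ge2r$,

$$\binom d{k+1}=\frac d{k+1}\binom{d-1}k\ge\frac{d\,2^k}{k+1}\binom rk\ge d\binom rk .$$

It follows that $\dim V\ge\sum_{k=0}^r\binom d{k+1}m_{k+1}\ge dr$. ∎

### E. Proof of Theorem 4

**Reduction to a circle.** The variable $y$ stays at zero. Let $x(\theta)$ be obtained by rotating the last column of $o$ through the angle $\theta$ toward the $(r+1)$-st coordinate axis. Then $\dot x(0)=Z$, and

$$P_{x(\theta)}x(\theta')=\sin(\theta'-\theta)\,\dot x(\theta),\qquad P_{x(\theta)}\dot x(\theta')=\cos(\theta'-\theta)\,\dot x(\theta),$$

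$$R_{x(\theta)}(z\,\dot x(\theta))=x(\theta+\arctan z).$$

So the iterates stay on this circle, and we may treat $u^i_t$ and $g^i_t$ as scalars. Put $s_t=\|\theta_t^\perp\|+\beta\|u_t\|$. We have

$$g^i_t=\sin\theta^i_t+\gamma^i_t\cos\theta^i_t,\qquad \theta_{t+1}=W_\alpha\theta_t-\beta u_t+O(s_t^3).$$

Equation (13) holds with $H(\theta,\theta')$ replaced by $\cos(\theta-\theta')-1$. Again $e_t:=\bar u_t-\bar g_t=\sum_{k<t}\bar h_k$.

Fix $\theta_*\in(\arctan|a_\pi|,\pi/2)$. Let $N$ be the first time at which $|\bar\theta_t|>\theta_*$, or $|e_t|>2$, or $t\ge\tau/\beta^2$. The induction at the start of Appendix A, with the bound on $e_t$ in place of (10), gives

$$u_t=O(1),\qquad s_t=O(\beta),\qquad h_t=O(\beta^2)\qquad(t\le N).$$

**The average follows the tracking error.** Put $\kappa_t=\cos\bar\theta_t$ and $w_t=\sin\bar\theta_t+e_t$. Then $\bar u_t=w_t+\kappa_t\bar\omega_t+O(\beta)$. Hence $w_0=0$ and

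$$w_{t+1}=(1-\beta\kappa_t)w_t-\beta\kappa_t^2\bar\omega_t+O(\beta^2)\qquad(t<N). \tag{20}$$

The terms $\beta\kappa_t^2\bar\omega_t1_{t<N}$ are martingale differences of size $O(\beta)$. By Azuma's inequality and a union bound, with probability $1-O(\beta^{-4})e^{-\beta^{-1/4}/C}$, every sum of at most $\lceil\beta^{-3/2}\rceil$ consecutive terms has absolute value at most $\beta^{1/8}$. We work on this event.

Unroll (20) over the last $\min\{t,\lceil\beta^{-3/2}\rceil\}$ steps. The resulting weights are monotone and lie in $[0,1]$, so summation by parts bounds the noise contribution by $\beta^{1/8}$. Since $\kappa_t\ge\cos\theta_*>0$, the remainders contribute $O(\beta)$, and the initial term is zero or exponentially small. Therefore

$$w_t=O(\beta^{1/8})\qquad(t\le N). \tag{21}$$

**Expansion of the defect.** We have $\kappa_{t+1}-\kappa_t=O(\beta)$ and $g_t^\perp=\kappa_t\gamma_t^\perp+O(\beta)$. Comparison with (6) and the summation rule give

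$$u_t^\perp=\kappa_t\nu_t^\perp+O(\beta),\qquad \theta_t^\perp=\beta\kappa_t\xi_t^\perp+O(\beta^2).$$

Together with $\bar\nu_t=\bar\omega_t$ and (21), this yields

$$u_t=\kappa_t\nu_t+O(\beta^{1/8}),\qquad \theta^i_{t+1}-\theta^j_t=\beta\kappa_t(\xi^i_{t+1}-\xi^j_t)+O(\beta^{9/8}).$$

Consequently

$$\bar h_t=\frac{\beta^2}2\big(\kappa_t^2\sin\bar\theta_t\,X_t+\kappa_t^3Y_t\big)+O(\beta^{17/8}), \tag{22}$$

where

$$X_t=\frac1n\sum_i(\xi^i_{t+1}-\xi^i_t)^2,\qquad Y_t=\frac1n\sum_i\Big[(\xi^i_{t+1}-\xi^i_t)^2\gamma^i_t-\sum_jW_{ij}(\xi^i_{t+1}-\xi^j_t)^2\nu^j_t\Big].$$

**Averaging.** By (6), each $\nu^j_t$ and each $\xi^i_{t+1}-\xi^j_t$ is a moving average of the noise with exponentially decaying coefficients, plus an exponentially decaying deterministic term. So $X_t$ and $Y_t$ are bounded and have exponentially decaying autocovariances. Third moments of the noise vanish by symmetry. Hence $\mathbb EX_t\to\bar\pi$ and $\mathbb EY_t\to\bar\pi a_\pi$ exponentially fast.

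Divide the time interval into $O(\beta^{-3/2})$ blocks of length $\lceil\beta^{-1/2}\rceil$. Within a block, $\bar\theta_t$ changes by $O(\beta^{1/2})$. The block sums of $X_t-\bar\pi$ and of $Y_t-\bar\pi a_\pi$ have expected absolute value $O(\beta^{-1/4})$. Replacing $X_t,Y_t$ by their limiting means therefore changes all partial sums of (22) by $O(\beta^{1/4})$ in probability.

Since $\sin\bar\theta_t=w_t-e_t$, we obtain, uniformly for $t\le N$,

$$\sin\bar\theta_t=-\frac{\bar\pi\beta^2}2\sum_{k<t}\cos^3\bar\theta_k\,(\tan\bar\theta_k+a_\pi)+o_{\mathbb P}(1).$$

Apply Gronwall's inequality in the variable $\sin\bar\theta_t$. It shows that $\bar\theta_t-\vartheta(\beta^2t)\to0$ uniformly for $t\le N$, in probability, where $\vartheta(0)=0$ and

$$(\sin\vartheta)'=-\frac{\bar\pi}2\cos^3\vartheta\,(\tan\vartheta+a_\pi).$$

This equation is equivalent to $(\tan\vartheta)'=-\frac{\bar\pi}2(\tan\vartheta+a_\pi)$, so

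$$\tan\vartheta(s)=-a_\pi\big(1-e^{-\bar\pi s/2}\big).$$

In particular $|\vartheta|\le\arctan|a_\pi|<\theta_*$, and (21) gives $|e_t|\le1+o(1)$. With probability tending to one, neither of the first two stopping conditions occurs. Since $\theta_t^\perp=O(\beta)$, the stated convergence follows.

**The endpoint and the comparison with DRSGDA.** Up to a positive factor and an additive constant, $\max_y\sum_i\pi_i\mathbb Ef_i(x,y;\omega)$ equals $\frac12\|x-(o-a_\pi Z)\|^2$. Its minimizer on $\mathcal M$ is $R_o(-a_\pi Z)$.

For the tracker (2), the circle is again invariant, and $\bar u_t=\bar g_t$ holds exactly in $\mathbb R^{d\times r}$. Thus $u_t=O(1)$ and $\theta_t^\perp=O(\beta)$. The average of the projected search directions is $\sin\bar\theta_t+\kappa_t\bar\omega_t+O(\beta)$. So (20) holds with $w_t=\sin\bar\theta_t$, and (21) proves the last claim. ∎
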